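# GUIGNARD'S CONDITION BEYOND POLYHEDRAL SETS: GENERIC M-STATIONARITY WITH APPLICATION TO CONIC EQUILIBRIUM AND RANK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel, Kanzow and Outrata proved that a local minimizer of $f$ subject to $F(z)\in\Lambda$ is M-stationary under the generalized Guignard constraint qualification (GGCQ), provided $\Lambda$ is a finite union of convex polyhedra. For general sets this is false. We show that if $f$ and $F$ are $C^2$ and the closed set $\Lambda$ is a countable union of $C^2$-manifolds, then the theorem holds for almost every linear perturbation of $f$. The constraints are not perturbed, and no error bound or closedness condition is imposed on them. If $\Lambda$ is semialgebraic, we obtain local exact penalization as well. An example shows that the generic statement fails for arbitrary closed sets. We also extend the original theorem, for all $C^1$ data, to a class of sets that includes rank constraints on rectangular matrices.

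**Key Words.** M-stationarity, Guignard constraint qualification, generic optimality conditions, exact penalization, conic complementarity constraints, rank constraints.

## 1 Introduction

Many optimization problems ask to minimize a smooth function $f$ subject to $F(z)\in\Lambda$, where $F$ is smooth and $\Lambda$ is closed but not convex. Mathematical programs with equilibrium constraints (MPECs) are the best known example. Their constraints are often degenerate, so optimality conditions are useful only if they hold under weak constraint qualifications. A basic result of this kind is due to Flegel, Kanzow and Outrata [9, Theorem 3.1]. If $\Lambda$ is *polyhedral*, meaning a finite union of convex polyhedra, then every local minimizer satisfying the generalized Guignard constraint qualification (GGCQ) is M-stationary.

For polyhedral sets, the conclusion has since been sharpened [10, 3, 14]. Polyhedrality itself excludes second-order cone complementarity, semidefinite complementarity and rank constraints. It cannot simply be omitted: even for convex $\Lambda$, Guignard [13] needs a linear image of the normal cone to be closed. For nonconvex $\Lambda$, the most general result under GGCQ that we know is that of Benko and Gfrerer [2, Proposition 3], refined in [11]. It assumes in addition an error bound for the linearized constraints.

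We show that such additions can largely be dispensed with. Our main result, Theorem 3.6, concerns $C^2$ data and any closed set $\Lambda$ that is a countable union of $C^2$-manifolds, for instance any closed semialgebraic set. For almost every vector $v$, each local minimizer of $f(z)-v^Tz$ that satisfies GGCQ is M-stationary. Examples show that neither the exceptional null set nor the assumption on $\Lambda$ can be dropped.

Three further results accompany it.

- For semialgebraic $\Lambda$, $C^2$ data and almost every $v$, the distance penalty is locally exact at these minimizers (Theorem 3.9). This conclusion is stronger than M-stationarity even when $\Lambda$ is polyhedral.
- For arbitrary closed $\Lambda$ and $C^1$ data, we consider almost every feasible point, in a sense made precise below. There, GGCQ yields a multiplier for each vector in the relative interior of the Fréchet normal cone to the feasible set (Theorem 3.5).
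- A criterion without exceptional sets contains the cited theorems of [9] and [2] (Theorem 3.2). It shows that GGCQ alone suffices when rank constraints on rectangular matrices are added to a disjunctive program (Theorem 4.5).

Generic optimality conditions go back to Spingarn and Rockafellar [21]; see [8, 6] for the semialgebraic theory. In those papers, multipliers are obtained by perturbing the constraints, which restores a condition of Mangasarian–Fromovitz type. We keep the constraints fixed, so their degeneracy is preserved. Accordingly, GGCQ is a hypothesis at the minimizer, and we do not claim that it holds generically.

Section 2 collects definitions and known facts. Section 3 contains the general results, and Section 4 specializes them to conic MPECs and rank constraints. Section 5 offers some closing comments.

We write $\mathbb B$ for the closed unit ball, $\operatorname{ri}$ for the relative interior, and $S^\circ$ and $S^\perp$ for the polar cone and the orthogonal complement of $S$. Cones need not be convex. For a cone $K$, $\operatorname{lin}K$ is the largest subspace $E$ with $K+E=K$. The Jacobian of $F$ is $\nabla F$, and gradients are columns. Manifolds are embedded submanifolds of any dimension. Null sets refer to Lebesgue measure, with $\mathbb R^0$ a single point of measure one, and $\mathcal H^k$ is $k$-dimensional Hausdorff measure.

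## 2 Preliminaries

For a closed set $S$ and $y\in S$, the *tangent cone*, the *Fréchet normal cone* and the *limiting normal cone* are
$$T_S(y):=\limsup_{t\searrow0}\frac{S-y}{t},\qquad \hat N_S(y):=T_S(y)^\circ,\qquad N_S(y):=\limsup_{S\ni y'\to y}\hat N_S(y').$$
By [20, Proposition 6.27 and Example 8.53],
$$N_{T_S(y)}(0)\subseteq N_S(y),\qquad \liminf_{t\searrow0}\frac{\operatorname{dist}(y+tw,S)}{t}=\operatorname{dist}(w,T_S(y)). \tag{1}$$

Throughout, we consider the program
$$\text{minimize } f(z)\quad\text{subject to } F(z)\in\Lambda, \tag{2}$$
where $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are at least $C^1$ and $\Lambda$ is nonempty and closed. Its feasible set is $\Omega:=F^{-1}(\Lambda)$. For $v\in\mathbb R^n$, we also consider
$$\text{minimize } f_v(z):=f(z)-v^Tz\quad\text{subject to } F(z)\in\Lambda. \tag{$P_v$}$$
Every local minimizer $\hat z$ of (2) satisfies $-\nabla f(\hat z)\in\hat N_\Omega(\hat z)$, see [20, Theorem 6.12]. The *linearized cone* at $z\in\Omega$ is
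$$L(z):=\{h\in\mathbb R^n\mid \nabla F(z)h\in T_\Lambda(F(z))\}.$$
It always contains $T_\Omega(z)$.

**Definition 2.1** *Let $z\in\Omega$.*

*(a) The point $z$ is* M-stationary *for (2) if $-\nabla f(z)\in\nabla F(z)^TN_\Lambda(F(z))$.*

*(b)* GGCQ *holds at $z$ if $\hat N_\Omega(z)=L(z)^\circ$.*

A multifunction $\Psi$ is *calm* at a point $(0,\bar h)$ of its graph if there are a neighborhood $V$ of $\bar h$ and a constant $\ell$ such that $\Psi(p)\cap V\subseteq\Psi(0)+\ell\|p\|\mathbb B$ for all small $p$. The results that we extend read as follows.

**Theorem 2.2** ([9], [2]) *A local minimizer $\hat z$ of (2) satisfying GGCQ is M-stationary if $\Lambda$ is polyhedral or, more generally, if the multifunction*
$$p\mapsto\{h\mid \nabla F(\hat z)h+p\in T_\Lambda(F(\hat z))\}$$
*is calm at $(0,0)$.*

We will work with the locally Lipschitz residual $\varphi(z):=\operatorname{dist}(F(z),\Lambda)$. For $z\in\Omega$, (1) gives
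$$\psi_z(h):=\liminf_{t\searrow0}\frac{\varphi(z+th)}{t}=\operatorname{dist}\big(\nabla F(z)h,\,T_\Lambda(F(z))\big). \tag{3}$$
Thus $\psi_z$ is continuous and positively homogeneous, and its zero set is $L(z)$. All our multipliers come from the following standard observation.

**Lemma 2.3** *Let $K\subseteq\mathbb R^m$ be a closed cone, $A\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^n$. If, for some $\rho>0$,*
$$\xi^Th\le\rho\operatorname{dist}(Ah,K)\qquad\text{for all }h\in\mathbb R^n, \tag{4}$$
*then $\xi\in A^TN_K(0)$.*

**Proof.** The origin minimizes $h\mapsto\rho\operatorname{dist}(Ah,K)-\xi^Th$. The function $\operatorname{dist}(\cdot,K)$ is Lipschitz, and its limiting subdifferential at $0$ is $N_K(0)\cap\mathbb B$ by [20, Example 8.53]. Fermat's rule and the chain rule [20, Theorems 10.1 and 10.6] give the claim. □

Finally, almost every point of a measurable set $W\subseteq\mathbb R^k$ is a density point of $W$. If $s$ is such a point, then
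$$\text{for every }u\in\mathbb R^k\text{ there are }s_t\in W\text{ with }s_t=s+tu+o(t)\text{ as }t\searrow0. \tag{5}$$
Otherwise, for some $\varepsilon>0$ and $t_j\searrow0$, the balls $s+t_ju+\varepsilon t_j\mathbb B$ would miss $W$, contradicting density one.

## 3 The Nonpolyhedral Program

We begin with a result that involves no exceptional set. It allows the tangent cone to be replaced by a smaller and simpler cone, as long as no new normals appear.

**Definition 3.1** *A* core *of $\Lambda$ at $y\in\Lambda$ is a nonempty closed cone $K\subseteq T_\Lambda(y)$ with $N_K(0)\subseteq N_\Lambda(y)$.*

By (1), the tangent cone itself is a core.

**Theorem 3.2** *Let $\hat z$ be a local minimizer of (2) satisfying GGCQ, put $A:=\nabla F(\hat z)$, and let $K$ be a core of $\Lambda$ at $F(\hat z)$. Suppose that $\Psi(p):=\{h\mid Ah+p\in K\}$ is calm at $(0,\bar h)$ whenever*
$$A\bar h\in K\setminus\operatorname{lin}K\quad\text{and}\quad\nabla f(\hat z)^T\bar h=0. \tag{6}$$
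*Then $\hat z$ is M-stationary. The calmness assumption is automatic if $K$ is polyhedral.*

**Proof.** Put $\xi:=-\nabla f(\hat z)$. Since $\Psi(0)\subseteq L(\hat z)$, GGCQ gives $\xi^Th\le0$ on $\Psi(0)$. In particular, $\xi$ is orthogonal to the subspace $E:=A^{-1}(\operatorname{lin}K)$.

We prove (4). Both sides are positively homogeneous and invariant under translation by $E$. By compactness, it therefore suffices to prove (4) near each unit vector $\bar h\in E^\perp$, with $\rho$ depending on $\bar h$.

If $A\bar h\notin K$ or $\xi^T\bar h<0$, this follows from continuity. Otherwise $\bar h$ satisfies (6). For $h$ near $\bar h$, choose $p$ with $Ah+p\in K$ and $\|p\|=\operatorname{dist}(Ah,K)$. Calmness gives $h\in\Psi(0)+\ell\|p\|\mathbb B$, so $\xi^Th\le\ell\|\xi\|\operatorname{dist}(Ah,K)$.

Lemma 2.3 now yields $\xi\in A^TN_K(0)\subseteq A^TN_\Lambda(F(\hat z))$. The last assertion holds because a multifunction with polyhedral graph is calm at every point of its graph [19, Proposition 1]. □

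The graph of $\Psi$ is a cone, so calmness at $(0,0)$ implies calmness at all its points $(0,\bar h)$. Hence Theorem 2.2 follows by taking $K=T_\Lambda(F(\hat z))$. For that choice of $K$, the directions (6) already occur in [11, Proposition 1], where calmness at $(0,0)$ is assumed.

When there is no polyhedral core, we need another source of (4). The next lemma provides one, under an invariance hypothesis.

**Lemma 3.3** *Let $z\in\Omega$, and let $E\subseteq\mathbb R^n$ be a subspace with*
$$\psi_z(h+e)=\psi_z(h)\qquad\text{for all }h\in\mathbb R^n,\ e\in E. \tag{7}$$
*Then $L(z)^\circ\subseteq E^\perp$. If $\xi$ is interior to $L(z)^\circ$ relative to $E^\perp$, there are $\rho,\delta>0$ such that*
$$\xi^Th+\delta\operatorname{dist}(h,E)\le\rho\,\psi_z(h)\qquad\text{for all }h\in\mathbb R^n, \tag{8}$$
*and $\xi\in\nabla F(z)^TN_\Lambda(F(z))$.*

**Proof.** Taking $h=0$ in (7) shows that $E\subseteq L(z)$, which gives the first claim.

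Choose $\delta>0$ such that $\xi+2\delta h\in L(z)^\circ$ for all unit vectors $h\in E^\perp$. If such an $h$ lies in $L(z)$, then $\xi^Th\le-2\delta$. Consequently, $\psi_z$ is positive on the compact set
$$\{h\in E^\perp\mid \|h\|=1,\ \xi^Th\ge-\delta\},$$
and (8) holds on this set for large $\rho$. At the other unit vectors of $E^\perp$, the left-hand side of (8) is negative. Homogeneity and (7) extend (8) to $\mathbb R^n$. The last claim follows from (3), Lemma 2.3 and (1). □

The key point is that (7) holds automatically almost everywhere along any Lipschitz surface. The density argument below is of a kind familiar from the study of Dini derivatives of Lipschitz functions, cf. [4].

**Lemma 3.4** *Let $U\subseteq\mathbb R^k$ be open and $\gamma:U\to\mathbb R^n$ locally Lipschitz. There is a null set $U_0\subseteq U$ with the following property. If $s\in U\setminus U_0$ and $z:=\gamma(s)\in\Omega$, then $\gamma$ is differentiable at $s$, and (7) holds for $E=\operatorname{range}\nabla\gamma(s)$.*

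**Proof.** For $h\in\mathbb Q^n$ and positive rationals $a,r$, the set
$$W(h,a,r):=\{s\in U\mid \varphi(\gamma(s)+th)\ge at\ \text{ for all }t\in[0,r]\}$$
is closed in $U$. Let $U_0$ consist of the points where $\gamma$ is not differentiable, together with the points that belong to one of these countably many sets without being a density point of it. By the theorems of Rademacher and Lebesgue, $U_0$ is null.

Let $s\notin U_0$, $z=\gamma(s)\in\Omega$ and $e=\nabla\gamma(s)u$. Take $h\in\mathbb Q^n$ and a rational $a$ with $0<a<\psi_z(h)$. By (3), $s\in W(h,a,r)$ for some $r$. Choose $s_t\in W(h,a,r)$ as in (5). Then $\gamma(s_t)=z+te+o(t)$. Since $\varphi$ is locally Lipschitz,
$$\varphi(z+t(h+e))\ge\varphi(\gamma(s_t)+th)-o(t)\ge at-o(t).$$
Thus $\psi_z(h+e)\ge\psi_z(h)$, an inequality that is trivial when $\psi_z(h)=0$. By continuity, it holds for all $h\in\mathbb R^n$. Applying it to $h+e$ and $-e$ gives equality. □

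Our first consequence needs no assumption on $\Lambda$ beyond closedness. We sort the feasible points by the dimension of their normal cones:
$$\Omega_k:=\{z\in\Omega\mid\dim\hat N_\Omega(z)=n-k\},\qquad k=0,\dots,n.$$
If $\Omega$ is a convex polyhedron, then $\Omega_k$ is the union of the relative interiors of its $k$-dimensional faces.

**Theorem 3.5** *Let $\Lambda$ be closed and $F$ of class $C^1$. For each $k$ there is a set $S_k\subseteq\Omega_k$ with $\mathcal H^k(S_k)=0$ such that*
$$\operatorname{ri}\hat N_\Omega(z)\subseteq\nabla F(z)^TN_\Lambda(F(z)) \tag{9}$$
*at every $z\in\Omega_k\setminus S_k$ that satisfies GGCQ.*

**Proof.** We first cover $\Omega_k$ by countably many $k$-dimensional Lipschitz graphs, adapting a classical argument for singular sets, cf. [1]. Fix a countable dense set $\mathcal P$ of orthogonal projectors of rank $n-k$.

Let $z\in\Omega_k$, and let $P$ project onto the span of $\hat N_\Omega(z)$. Since $\hat N_\Omega(z)$ is a convex cone, it contains $\xi+P\mathbb B$ for some $\xi$. Hence $\xi^Th+\|Ph\|\le0$ for $h\in T_\Omega(z)$. Choose $\xi_0\in\mathbb Q^n$ and $P_0\in\mathcal P$ with $\|\xi-\xi_0\|+\|P-P_0\|\le1/4$. By the definition of $T_\Omega(z)$, there is a rational $r>0$ such that
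$$\xi_0^T(z'-z)+\|P_0(z'-z)\|\le\tfrac12\|z'-z\|\qquad\text{for all }z'\in\Omega\cap(z+r\mathbb B).$$

Suppose that $z,z'\in\Omega_k$ have the same data $(\xi_0,P_0,r)$ and that $\|z'-z\|\le r$. Adding their two inequalities gives $2\|P_0(z'-z)\|\le\|z'-z\|$, and therefore
$$\|P_0(z'-z)\|\le\|(I-P_0)(z'-z)\|.$$
So $\Omega_k$ splits into countably many pieces, each the graph of a Lipschitz map on a subset of some $\ker P_0$. Extending these maps, we cover $\Omega_k$ by the images of countably many Lipschitz maps $\gamma:\mathbb R^k\to\mathbb R^n$ whose Jacobians have rank $k$ wherever they exist.

Let $S_k$ consist of the points of $\Omega_k$ lying in one of the sets $\gamma(U_0)$, with $U_0$ from Lemma 3.4. Then $\mathcal H^k(S_k)=0$. At $z\in\Omega_k\setminus S_k$, (7) holds for some $E$ of dimension $k$. Under GGCQ, the cone $L(z)^\circ=\hat N_\Omega(z)$ has the same dimension as $E^\perp$. Its relative interior is thus its interior in $E^\perp$, and Lemma 3.3 gives (9). □

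Theorem 3.5 does not yet say anything about most objectives, because their minimizers might concentrate on the sets $S_k$. We now show that a mild assumption on $\Lambda$ or $\Omega$ gives such a statement.

**Theorem 3.6** *Let $f$ be $C^2$, and assume one of the following:*

*(a) $F$ is $C^2$, and the closed set $\Lambda$ is a countable union of $C^2$-manifolds;*

*(b) $\Omega$ is a countable union of $C^2$-manifolds.*

*Then there is a null set $Z\subseteq\mathbb R^n$ such that, for every $v\notin Z$, each local minimizer of $(P_v)$ that satisfies GGCQ is M-stationary for $(P_v)$.*

**Proof.** *Step 1: charts.* By a *chart* we mean an open set $U\subseteq\mathbb R^k$, a $C^2$ immersion $\gamma:U\to\mathbb R^n$, and a $C^1$ matrix function $B(s)$ whose columns form a basis of $E(s)^\perp$, where $E(s):=\operatorname{range}\nabla\gamma(s)$. We construct countably many charts such that every $z\in\Omega$ can be written in one of them as
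$$z=\gamma(s)\quad\text{with}\quad E(s)\subseteq L(z). \tag{10}$$

Assume (a). Then $\Lambda$ is a countable union of sets $\mathcal M=\{y\in O\mid\Theta(y)=0\}$, where $O$ is open and $\Theta:O\to\mathbb R^q$ is a $C^2$ submersion, with $q=0$ allowed. For each such set, put $g:=\Theta\circ F$. For $J\subseteq\{1,\dots,q\}$, the set
$$Y_J:=\{z\in F^{-1}(O)\mid g_J(z)=0,\ \nabla g_J(z)\text{ has full row rank}\}$$
is a $C^2$-manifold, which may contain infeasible points. Cover it by countably many charts, taking $B(s)=\nabla g_J(\gamma(s))^T$.

Given $z$ with $F(z)\in\mathcal M$, choose $J$ so that the rows of $\nabla g_J(z)$ form a basis of the row space of $\nabla g(z)$. Then $z\in Y_J$ and
$$T_{Y_J}(z)=\ker\nabla g(z)=\{h\mid\nabla F(z)h\in T_{\mathcal M}(F(z))\}\subseteq L(z).$$
This proves (10). In case (b), apply the same construction to the identity map and the set $\Omega$, and use $T_\Omega(z)\subseteq L(z)$.

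*Step 2: the exceptional set.* For each chart, define the $C^1$ map
$$\Phi:U\times\mathbb R^{n-k}\to\mathbb R^n,\qquad\Phi(s,\eta):=\nabla f(\gamma(s))+B(s)\eta,$$
and the set
$$Q:=\{(s,\eta)\mid\gamma(s)\in\Omega,\ B(s)\eta\in\hat N_\Omega(\gamma(s))\}.$$
The graph of $\hat N_\Omega$ equals
$$\bigcap_{i\ge1}\bigcup_{j\ge1}\Big\{(z,\xi)\in\Omega\times\mathbb R^n\ \Big|\ \xi^T(z'-z)\le\tfrac1i\|z'-z\|\text{ for all }z'\in\Omega\text{ with }\|z'-z\|<\tfrac1j\Big\},$$
and the sets in braces are closed. Hence $Q$ is a Borel set. Its sections $Q_s:=\{\eta\mid(s,\eta)\in Q\}$ are convex.

Let $Q_0$ be the set of $(s,\eta)\in Q$ for which $\eta$ is not interior to $Q_s$. By convexity, $\eta\in Q_s$ is interior if and only if, for some $j$, we have $\eta\pm e_i/j\in Q_s$ for all coordinate vectors $e_i$. So $Q_0$ is a Borel set too. Its sections lie in boundaries of convex sets, and Fubini's theorem shows that $Q_0$ is null.

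With $U_0$ from Lemma 3.4, let $Z$ be the union over all charts of
$$\Phi\big(Q_0\cup(U_0\times\mathbb R^{n-k})\big).$$
Each $\Phi$ is locally Lipschitz between spaces of dimension $n$, so $Z$ is null.

*Step 3: multipliers.* Let $v\notin Z$, and let $z$ be a local minimizer of $(P_v)$ satisfying GGCQ. Choose a chart as in (10). Then
$$\xi:=v-\nabla f(z)\in\hat N_\Omega(z)=L(z)^\circ\subseteq E(s)^\perp.$$
Thus $\xi=B(s)\eta$ for some $\eta$, with $(s,\eta)\in Q$ and $v=\Phi(s,\eta)$. Since $v\notin Z$, we have $s\notin U_0$, so (7) holds for $E(s)$. We also have $(s,\eta)\notin Q_0$, so $\xi$ is interior to $L(z)^\circ$ relative to $E(s)^\perp$. Lemma 3.3 gives $-\nabla f_v(z)=\xi\in\nabla F(z)^TN_\Lambda(F(z))$. □

The manifolds in Theorem 3.6 need not fit together in any way. Every semialgebraic set is a finite union of semialgebraic $C^2$-manifolds [5], so the assumption on $\Lambda$ in (a) covers all closed semialgebraic sets.

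For convex $\Lambda$, the inclusion (9) under GGCQ is classical, because $L(z)^\circ$ is then the closure of the convex cone on its right-hand side. For fully semialgebraic problems, a generic relative interior condition is proved in [8, Corollary 4.3]. When $\Lambda$ is not convex, a relative interior condition no longer produces a multiplier by itself. The next example shows this, and also shows that Theorem 3.6 fails for arbitrary closed sets, even with linear $f$ and $F$.

**Example 3.7** Let $C:=\{\sum_{i\ge1}a_i8^{-i}\mid a_i\in\{0,1\}\}$. The map $\sum a_i8^{-i}\mapsto\sum a_i2^{-i}$ extends to a continuous nondecreasing function $\sigma:\mathbb R\to[0,1]$. Hence
$$u(x):=\int_0^{x_1}\sigma+\int_0^{x_2}\sigma$$
is a convex $C^1$ function on $\mathbb R^2$ with $\nabla u(C\times C)=[0,1]^2$.

If the digits of $x,x'\in C\times C$ first differ in position $i$, then
$$|(x_1+2x_2)-(x_1'+2x_2')|\ge\tfrac47\,8^{-i},\qquad|x_2-x_2'|\le\tfrac87\,8^{-i}.$$
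So there is a Lipschitz function $\omega:\mathbb R\to\mathbb R$ with $x_2=\omega(x_1+2x_2)$ on $C\times C$. Put $D(x):=|x_2-\omega(x_1+2x_2)|$ and $e:=(-2,1)$. For every $x$, one of the two signs satisfies
$$D(x\pm ae)=D(x)+a\qquad\text{for all }a\ge0. \tag{11}$$
Now let $f:=0$, $F(x,r):=(x,r,0)$ and
$$\Lambda:=\{(x,r,t)\in\mathbb R^2\times\mathbb R\times\mathbb R_+\mid u(x)-r\le\sqrt{tD(x)}\}.$$
The feasible set is the epigraph of $u$.

The vectors $v=\theta(w,-1)$ with $\theta>0$ and $w\in(0,1)^2$ form an open set. For such a $v$, choose $\hat x\in C\times C$ with $\nabla u(\hat x)=w$. Then $\hat z:=(\hat x,u(\hat x))$ is a global minimizer of $(P_v)$, and $T_\Omega(\hat z)=\{h\mid v^Th\le0\}$.

If $h\in L(\hat z)$, there are points $(\hat z+\tau_jh_j,o(\tau_j))\in\Lambda$ with $\tau_j\searrow0$ and $h_j\to h$. At these points $D=O(\tau_j)$, so the square root is $o(\tau_j)$, and $v^Th\le0$ follows. Thus $L(\hat z)=T_\Omega(\hat z)$. In particular, GGCQ holds, and $v\in\operatorname{ri}\hat N_\Omega(\hat z)$.

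The $C^1$ diffeomorphism $(x,r,t)\mapsto(x,u(x)-r,t)$ carries $\Lambda$ onto
$$\Lambda':=\{(x,\tau,t)\mid t\ge0,\ \tau\le\sqrt{tD(x)}\}.$$
M-stationarity of $\hat z$ would mean that $(0,\theta,\mu)\in N_{\Lambda'}(\hat x,0,0)$ for some $\mu$. Let $b\ge0$. We have
$$\sqrt{(t+a)(D+ab^2)}\ge\sqrt{tD}+ab\qquad(a\ge0).$$
Together with (11), this shows that at every point of $\Lambda'$ one of the vectors $(\pm b^2e,b,1)$ is tangent. Every Fréchet normal $(p,q,\mu)$, and hence every limiting normal, therefore satisfies $bq+\mu\le b^2|p^Te|$. For $p=0$ and $q=\theta$, this fails when $b$ is large. So $\hat z$ is not M-stationary.

For semialgebraic sets, we can strengthen the conclusion of Theorem 3.6. We need a uniform version of (1), related to Hironaka's normal pseudo-flatness [15], and we include a direct proof.

**Lemma 3.8** *A closed semialgebraic set $\Lambda$ is a finite union of $C^2$-manifolds $\mathcal M$ with the following property. For every $\bar y\in\mathcal M$ and $\varepsilon>0$,*
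$$\operatorname{dist}(y+w,\Lambda)\ge\operatorname{dist}(w,T_\Lambda(\bar y))-\varepsilon\|w\| \tag{12}$$
*holds for all $y\in\mathcal M$ near $\bar y$ and all small $w$.*

**Proof.** We show by induction on the dimension that every semialgebraic $S\subseteq\Lambda$ is a finite union of such manifolds. We may assume that $S$ is a semialgebraic $C^2$-manifold. Let $S'$ be the set of $\bar y\in S$ at which the property fails for $\mathcal M=S$. By the Tarski–Seidenberg theorem, $S'$ is semialgebraic.

For $w\in\mathbb Q^m$ and positive rationals $a,r$, the set
$$\{y\in S\mid\operatorname{dist}(y+tw,\Lambda)\ge at\ \text{ for all }t\in[0,r]\}$$
is closed in $S$, so its boundary in $S$ is nowhere dense. Suppose that $\bar y$ lies in none of these boundaries. If $0<a<\operatorname{dist}(w,T_\Lambda(\bar y))$, then by (1) the point $\bar y$ belongs to this set for some $r$, and hence to its interior in $S$. Therefore
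$$\liminf_{S\ni y\to\bar y,\ t\searrow0}\frac{\operatorname{dist}(y+tw,\Lambda)}{t}\ge\operatorname{dist}(w,T_\Lambda(\bar y))\qquad\text{for all }w\in\mathbb Q^m.$$
Both the quotient and the right-hand side are 1-Lipschitz in $w$. Approximating the unit sphere within $\varepsilon/3$ by finitely many rational vectors gives (12). Thus $\bar y\notin S'$.

By Baire's theorem, $S'$ has empty interior in $S$. Since it is semialgebraic, its closure has smaller dimension than $S$, and is empty if $\dim S=0$; see [5, Section 2.8]. The manifold $S\setminus\operatorname{cl}S'$ has the required property, and the induction hypothesis applies to $S\cap\operatorname{cl}S'$. □

**Theorem 3.9** *Let $f$ and $F$ be $C^2$, and let $\Lambda$ be closed and semialgebraic. For almost every $v$, each local minimizer $\hat z$ of $(P_v)$ that satisfies GGCQ admits constants $\rho,\kappa>0$ such that*
$$f_v(z)+\rho\operatorname{dist}(F(z),\Lambda)\ge f_v(\hat z)+\kappa\|z-\hat z\|^2\qquad\text{for all }z\in\mathbb R^n\text{ near }\hat z.$$

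**Proof.** Carry out the proof of Theorem 3.6(a) using relatively open pieces $\mathcal M$ of the manifolds from Lemma 3.8. For a chart constructed from $\mathcal M$, put $W:=\{s\in U\mid F(\gamma(s))\in\mathcal M\}$. Add to $U_0$ the points of $W$ that are not density points of $W$, and add to $Z$ the critical values of $\Phi$. By Sard's theorem for $C^1$ maps between spaces of equal dimension, $Z$ remains null.

Let $v\notin Z$, and let $\hat z$ be as in the statement. Step 3 gives $\hat z=\gamma(\hat s)$ and $v=\Phi(\hat s,\hat\eta)$. Here $\hat s$ is a density point of $W$, and $\nabla\Phi(\hat s,\hat\eta)$ is invertible. Moreover, (8) holds with $\xi=-\nabla f_v(\hat z)$ and $E=E(\hat s)$.

First consider $\chi:=f_v\circ\gamma$. Since $\nabla\gamma(s)^TB(s)=0$,
$$\nabla\chi(s)=\nabla\gamma(s)^T(\Phi(s,\eta)-v)\qquad\text{for all }(s,\eta).$$
Hence $\nabla\chi(\hat s)=0$. Differentiating at $(\hat s,\hat\eta)$ gives
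$$[\,\nabla^2\chi(\hat s)\ \ 0\,]=\nabla\gamma(\hat s)^T\nabla\Phi(\hat s,\hat\eta).$$
The right-hand side has rank $k$, so the Hessian is nonsingular. The point $\hat s$ minimizes $\chi$ locally on $W$, and Taylor expansion along the points in (5) shows that the Hessian is positive semidefinite. Thus, for some $c>0$ and all $s$ near $\hat s$,
$$\chi(s)\ge f_v(\hat z)+2c\|s-\hat s\|^2. \tag{13}$$

Next, the $C^2$ map $\Theta\circ F\circ\gamma$ vanishes on $W$. By (5), its first derivative at $\hat s$ is zero, and then so is its second derivative. Since $\Theta$ is a submersion, there are points $y(s)\in\mathcal M$ with
$$F(\gamma(s))=y(s)+o(\|s-\hat s\|^2).$$

By the inverse function theorem, every $z$ near $\hat z$ can be written as $z=\gamma(s)+w$ with $w\in E^\perp$, where $(s,w)\to(\hat s,0)$ as $z\to\hat z$. Continuity of $\nabla f$ and $\nabla F$ gives
$$f_v(z)=\chi(s)-\xi^Tw+o(\|w\|),$$
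$$F(z)=y(s)+\nabla F(\hat z)w+o(\|w\|)+o(\|s-\hat s\|^2).$$
From (12) and (3), we obtain
$$\varphi(z)\ge\psi_{\hat z}(w)-o(\|w\|)-o(\|s-\hat s\|^2).$$
Combining these estimates with (8) and (13) yields, for $z$ near $\hat z$,
$$f_v(z)+\rho\varphi(z)\ge f_v(\hat z)+c\|s-\hat s\|^2+\tfrac\delta2\|w\|.$$
Since $\|z-\hat z\|=O(\|s-\hat s\|+\|w\|)$, the claim follows. □

Here an exceptional set is needed even in nonlinear programming. The origin minimizes $-z_2-z_1^2/2$ subject to $z_2\le0$ and $(z_2+z_1^2)^3\le0$, and $T_\Omega(0)=L(0)$. Yet the penalized objective equals $-t^2/2+\rho t^6$ at $(t,0)$, so no value of $\rho$ is exact.

## 4 Application to Conic MPECs and Rank Constraints

Let $\mathcal K\subseteq\mathbb R^l$ be a closed convex cone and $\Lambda_0$ a convex polyhedron. Consider the conic MPEC
$$\begin{array}{ll}\text{minimize}&f(z)\\ \text{subject to}&F_0(z)\in\Lambda_0,\quad G(z)\in\mathcal K,\quad H(z)\in\mathcal K^\circ,\quad G(z)^TH(z)=0.\end{array} \tag{14}$$
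It has the form (2) with $F=(F_0,G,H)$ and $\Lambda=\Lambda_0\times\mathcal C$, where
$$\mathcal C:=\operatorname{gph}N_{\mathcal K}=\{(a,b)\in\mathcal K\times\mathcal K^\circ\mid a^Tb=0\}.$$
GGCQ and M-stationarity refer to this representation. If $\mathcal K$ is an orthant, GGCQ is the condition MPEC-GCQ of [9]. Theorems 3.6 and 3.9 immediately give the following.

**Corollary 4.1** *Let $\mathcal K$ be semialgebraic and the data of (14) be $C^2$. For almost every $v$, each local minimizer of the perturbed program that satisfies GGCQ is M-stationary. It is also a strict local minimizer of $f_v+\rho\varphi$ for large $\rho$.*

This covers second-order, semidefinite and copositive cones. For the first two, M-stationarity is derived in [22, 7] from Clarke calmness, that is, from local exact penalization. Corollary 4.1 obtains that hypothesis from GGCQ for almost every $v$.

For these two cones, we can also give an explicit condition on the objective. Recall that $\mathcal K$ is *$C^2$-cone reducible* if, near each $a\in\mathcal K$, it is the preimage of a closed convex cone under a $C^2$ submersion vanishing at $a$. Products of orthants, second-order cones and semidefinite cones have this property.

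We use the following known formula; see [12, Section 5], with the identity as constraint map. If $\mathcal K$ is $C^2$-cone reducible and $(a,b)\in\mathcal C$, there is a symmetric matrix $R$ such that
$$T_{\mathcal C}(a,b)=\{(u,w+Ru)\mid(u,w)\in\operatorname{gph}N_{\mathcal D}\},\qquad\mathcal D:=T_{\mathcal K}(a)\cap\{b\}^\perp. \tag{15}$$

**Theorem 4.2** *Let $\mathcal K$ be $C^2$-cone reducible and the data of (14) be $C^1$. If a local minimizer $\hat z$ satisfies GGCQ and $-\nabla f(\hat z)\in\operatorname{ri}\hat N_\Omega(\hat z)$, then it is M-stationary.*

**Proof.** Put $T:=T_\Lambda(F(\hat z))$ and $A:=\nabla F(\hat z)$. The set $\operatorname{gph}N_{\mathcal D}$ lies in the convex cone $\mathcal D\times\mathcal D^\circ$ and is invariant under its lineality space $\operatorname{lin}\mathcal D\times\mathcal D^\perp$. The cone $T$ is the product of a convex polyhedral cone and the cone (15). Hence there is a closed convex cone $T'\supseteq T$ with $\operatorname{lin}T'\subseteq\operatorname{lin}T$.

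Let $\bar h\in L(\hat z)$ satisfy $\nabla f(\hat z)^T\bar h=0$. The linear function $\xi\mapsto\xi^T\bar h$ attains its maximum over $L(\hat z)^\circ$ at the relative interior point $-\nabla f(\hat z)$, so it vanishes on $L(\hat z)^\circ$. This cone contains $A^T(T')^\circ$. Therefore
$$A\bar h\in((T')^\circ)^\perp=\operatorname{lin}T'\subseteq\operatorname{lin}T.$$
No direction satisfies (6) for $K=T$, and Theorem 3.2 applies. □

Some restriction on the objective is unavoidable for every nonpolyhedral cone.

**Proposition 4.3** *If $\mathcal K$ is not polyhedral, there is a program (14) with linear $f,G,H$ and no side constraints for which the origin is a global minimizer, satisfies GGCQ, and is not M-stationary.*

**Proof.** By Mirkil's theorem [18], a closed convex cone all of whose linear images are closed is polyhedral. So there are a matrix $B$ and a vector $\xi\in\operatorname{cl}(B^T\mathcal K^\circ)\setminus B^T\mathcal K^\circ$. Choose $w\in\operatorname{ri}\mathcal K$ and put
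$$G(x,y):=Bx,\qquad H(x,y):=y,\qquad f(x,y):=-\xi^Tx-w^Ty.$$
Then $f\ge0$ on $\Omega$. Since $F$ is linear and $\mathcal C$ is a closed cone, $T_\Omega(0)=\Omega=L(0)$.

M-stationarity would give $(\lambda,w)\in N_{\mathcal C}(0)$ with $B^T\lambda=\xi$. Write $(\lambda,w)$ as a limit of vectors $(\lambda_j,w_j)\in\hat N_{\mathcal C}(a_j,b_j)$. Because
$$\{a_j\}\times(\mathbb R_+b_j+\mathcal K^\perp)\subseteq\mathcal C,$$
we have $w_j^Tb_j=0$ and $w_j\in\operatorname{span}\mathcal K$. For large $j$, it follows that $w_j\in\operatorname{ri}\mathcal K$, and hence $b_j\in\mathcal K^\perp$. Then $(a_j+\mathcal K)\times\{b_j\}\subseteq\mathcal C$, so $\lambda_j\in\mathcal K^\circ$. In the limit, $\xi\in B^T\mathcal K^\circ$, a contradiction. □

**Example 4.4** Let $\mathcal K=\{a\in\mathbb R^3\mid a_3\ge(a_1^2+a_2^2)^{1/2}\}$, $G(x,y)=(x_1,x_2,x_1)$, $H(x,y)=y$ and $f=0$. GGCQ holds at the origin, which solves $(P_v)$ for all
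$$v\in\hat N_\Omega(0)=(\mathbb R_-\times\mathbb R)\times\mathcal K.$$
At $x=\varepsilon(1,t)$ and $y=0$, the distance to $\Omega$ is at least $\varepsilon|t|$, while $\varphi\le\varepsilon t^2$. The calmness assumption of Theorem 2.2 therefore fails at the origin.

By Theorem 4.2, the origin is nevertheless M-stationary for every $v$ in the nonempty interior of $\hat N_\Omega(0)$. By the proof of Proposition 4.3, it is not M-stationary for $v=((0,1),(0,0,1))$. Thus the null set in Theorem 3.6 cannot be omitted.

Rank constraints behave differently. Their tangent cones are in general not polyhedral, but no objective has to be excluded. Let
$$\mathcal R:=\{X\in\mathbb R^{p\times q}\mid\operatorname{rank}X\le r\},$$
where we may assume $r\le q\le p$.

**Theorem 4.5** *Let $\Lambda$ be the product of a finite union of convex polyhedra with finitely many sets of the form $\mathcal R$, and let $f$ and $F$ be $C^1$. Then every local minimizer of (2) that satisfies GGCQ is M-stationary.*

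**Proof.** We construct a polyhedral core. Let $\bar X\in\mathcal R$ have rank $s$. After orthogonal changes of basis, $\bar X=\operatorname{diag}(\Sigma,0)$ with $\Sigma\in\mathbb R^{s\times s}$ invertible. Partition all matrices accordingly, and let $K$ be the subspace of matrices $W$ for which the last $q-r$ columns of $W_{22}$ vanish.

For $W\in K$ and small $t$, the matrix
$$\bar X+tW+t^2\operatorname{diag}\big(0,\,W_{21}(\Sigma+tW_{11})^{-1}W_{12}\big)$$
has Schur complement $tW_{22}$, whose rank is at most $r-s$. So $W$ is the initial velocity of a curve in $\mathcal R$.

Now let $Y\in N_K(0)=K^\perp$. Then $Y=\operatorname{diag}(0,[\,0\ \ Y'\,])$ with $Y'\in\mathbb R^{(p-s)\times(q-r)}$. Since $(p-s)-(q-r)\ge r-s$, there is $X'\in\mathbb R^{(p-s)\times(r-s)}$ of full column rank with $X'^TY'=0$. For $t>0$, the matrix $X_t:=\operatorname{diag}(\Sigma,t[\,X'\ \ 0\,])$ has rank $r$, and
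$$X_t^TY=0,\qquad YX_t^T=0.$$
Near $X_t$, the set $\mathcal R$ is the manifold of matrices of rank $r$, and these two equations describe its normal space. Letting $t\searrow0$ gives $Y\in N_{\mathcal R}(\bar X)$.

Take the product of these subspaces with the tangent cone of the polyhedral factor. This product is polyhedral. It lies in the tangent cone of $\Lambda$, because in each factor its directions are initial velocities of feasible curves. It is a core by the product rule for limiting normals [20, Proposition 6.41]. Theorem 3.2 completes the proof. □

The limiting normal cone to $\mathcal R$ is computed in [16]. An M-stationarity condition for rank constraints with affine side constraints is obtained in [17] under a stronger constraint qualification.

Theorem 4.5 does not follow from Theorem 2.2. For $r=1$ and
$$F(z)=\begin{pmatrix}z_1&z_2\\z_2&0\end{pmatrix},$$
we have $\Omega=L(0)=\mathbb R\times\{0\}$, so GGCQ holds at the origin. However, $\varphi(z)\le z_2^2/|z_1|$ for $z_1\ne0$, which rules out calmness of the linearized constraints.

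## 5 Final Remarks

For $C^2$ data and closed countable unions of $C^2$-manifolds, the implication from GGCQ to M-stationarity can fail only for a null set of linear perturbations of the objective. When a polyhedral core exists, as it does for disjunctive and rectangular rank constraints, it never fails. Complementarity over a nonpolyhedral cone always admits exceptions for suitable linear data, and for general closed sets the exceptions can fill an open set.

We have not characterized the sets $\Lambda$ for which the implication holds for all $f$ and $F$. In particular, we do not claim that a polyhedral core is necessary.
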